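# THE FEATURE DIMENSION CAPS WHAT PAIR SELECTION CAN GUARANTEE: AN ALON–BOPPANA BOUND FOR LIFTED COMPARISON GRAPHS, AND DESIGNS THAT ATTAIN IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smallest eigenvalue of a feature-weighted comparison Laplacian has been proposed both as a diagnostic for preference data and as the target of pair selection. We ask how large any selection rule can guarantee to make it. Take $n$ responses with $d=\alpha n$ whitened features, allow any two to be compared, and use each at most $D\ge2$ times. For fixed $\alpha\in(0,1)$ and $n\to\infty$, the answer is exactly
$$D-2\sqrt{\alpha(D-\alpha)}.$$
On Gaussian features, with high probability, no such comparison graph exceeds this value by more than $o(1)$, even one chosen after seeing the features and labels. For every feature map and every even $n$ some graph reaches it, and a polynomial-time algorithm comes arbitrarily close. The Alon–Boppana bound and one-sided Ramanujan graphs are the endpoint $\alpha\to1$. When $\alpha\le\min\{1/18,1/(4D)\}$, the ceiling holds for all designs with $Dn/2$ labels, whatever their degrees. We also solve budgets of at most $n/2$ labels, where disjoint pairs are asymptotically optimal in the worst case over features. Finally, we find the limiting guarantee of any topology with linearly many edges and components, when responses may be placed on it freely.

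## 1 INTRODUCTION

Anonymous (2027) studies Bradley–Terry reward learning through the matrix
$$L_\phi=\sum_{uv\in E}\big(\phi(u)-\phi(v)\big)\big(\phi(u)-\phi(v)\big)^\top=\Phi^\top L_G\Phi, \tag{1}$$
the Laplacian of the comparison graph $G$ lifted through a feature map. That paper finds public datasets split into many small components and proposes SPEC, a family of greedy rules for raising the smallest eigenvalue of $L_\phi$. It has no approximation guarantee for that eigenvalue, and no ceiling against which to judge the rules. We supply a worst-case ceiling and a rule that meets it.

**Finding** Suppose any two of $n$ responses may be compared and the features are whitened. With $m$ labels, put $\alpha=d/n$ and $\beta=m/n$. In each regime of Table 1, the best conditioning that can be guaranteed over all feature maps converges to
$$\Gamma(\alpha,\beta)=\begin{cases}2\big(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\big)^2,&\alpha<\beta\le\frac12,\\[3pt] D-2\sqrt{\alpha(D-\alpha)},&\beta=D/2,\ \ D=2,3,\dots\end{cases} \tag{2}$$
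At $\beta=\frac12$ the first line equals the second with $D=1$.

Table 1: Where $\Gamma$ is the exact limiting guarantee.

| Admissible designs | Range of $\alpha$ | An optimal design |
|---|---|---|
| At most $\beta n$ labels, $\beta\le\frac12$ | $0<\alpha<\beta$ | Disjoint pairs |
| Each response used at most $D$ times | $0<\alpha<1$ | $D$ perfect matchings |
| At most $Dn/2$ labels | $0<\alpha\le D/\big(4\max\{3,D-1\}^2\big)$ | $D$ perfect matchings |

**Why a ceiling exists** A selection rule sees the features, so one might expect it to steer the graph's weak eigenvectors away from them. It has too few options. There are only $e^{O(n\log n)}$ sparse graphs, and each beats its own spectral limit on random features with probability $e^{-\Omega(n^2)}$. What remains is an extremal problem about graph resolvents.

**Contributions**

1. **A ceiling for every selection rule** (Theorem 1). It is asymptotic and holds on Gaussian features in the three regimes of Table 1. Two of these permit hubs and arbitrary repetition.
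2. **Designs that meet it for every feature map** (Theorem 2). The guarantee holds at finite $n$, needs no bound on leverage, and is constructive.
3. **The price of a prescribed topology** (Theorem 3). One spectral formula gives a guarantee for any graph and is asymptotically exact for sparse fragmented ones.
4. **The price of anchors** (Corollary 4). On generic prompt features, conditioning grows only quadratically in the number of cross-prompt comparisons beyond the minimum needed for identifiability.

## 2 RELATED WORK

**Extremal spectra of graphs** For one-hot features our quantity is the algebraic connectivity, which enters Bradley–Terry error bounds (Shah et al., 2016). On $D$-regular graphs it is at most $D-2\sqrt{D-1}+o(1)$ (Nilli, 1991), and unions of matchings attain this (Marcus et al., 2015). Srivastava & Trevisan (2018) and Ma et al. (2026) study Laplacian eigenvalue ratios of irregular graphs. Such bounds do not apply to Eq. 1, because their test vectors need not lie in the feature span.

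**E-optimal design** Near-optimal rounding of a fractional design is possible with $m\gtrsim d/\varepsilon^2$ experiments (Allen-Zhu et al., 2017), and that order is necessary (Nikolov et al., 2019). The sharpest general rounding factor we know is $(1-\sqrt{(d-1)/m})^2$ (Lau et al., 2024). Applied to the uniform design on pairs, it gives $(\sqrt D-\sqrt{2\alpha})^2$ in the limit, with no control of degrees. For small $\alpha$, Eq. 2 reduces the loss from $2\sqrt{2\alpha D}$ to $2\sqrt{\alpha D}$, and Theorem 1 shows that the new constant is final.

**Interlacing and free probability** Theorems 2 and 3(a) apply the interlacing families and finite free convolution of Marcus et al. (2015). The algorithm follows the strategy of Cohen (2016), with an averaging argument from Hall et al. (2018). The ceiling uses free compression (Nica & Speicher, 2006), and the first line of Eq. 2 is twice the lower edge of the law of Wachter (1980). Freeness also supplies extremal examples for paving (Popa & Vaes, 2015). These tools are not ours. We contribute the solution of the lifted extremal problem, including a resolvent inequality for irregular graphs (Lemma 6).

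**Features on comparison graphs** Zhang (2026) shows that, for Gaussian features and soft labels, the Bradley–Terry fit on a fixed graph is singular when $d$ equals the graph's rank. We quantify conditioning below that point and let the graph depend on the features.

## 3 SETUP: WHITENED FEATURES AND THEIR CONDITIONING

**Designs** Let $V$ be a set of $n$ responses. A *graph* is a loopless multigraph on $V$ with one edge per label. Degrees count multiplicity, and isolated vertices count as components. A *placement* of $G$ is a graph obtained by permuting its vertices.

**Features** A matrix $\Phi\in\mathbb R^{n\times d}$ is *whitened* if $\Phi^\top\mathbf 1=0$ and $\Phi^\top\Phi=I$. Features of centred rank $d$ can be whitened without changing the reward differences they express. Write
$$\lambda(G,\Phi)=\lambda_{\min}(\Phi^\top L_G\Phi)=\min_{0\ne r\in\operatorname{col}\Phi}\frac{\sum_{uv\in E}(r_u-r_v)^2}{\sum_v r_v^2}.$$
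This is the $\lambda^+_{\min}$ of Anonymous (2027) when every direction is identifiable, and zero otherwise. We call $\Phi$ *generic* if its column space is a uniformly random $d$-dimensional subspace of $\mathbf 1^\perp$. Whitening i.i.d. nondegenerate Gaussian feature vectors produces a generic $\Phi$.

**The spectral functional** For a probability measure $\mu$ on $[0,\infty)$ with finite mean, let $a_\mu=\min\operatorname{supp}\mu$ and
$$g_\mu(z)=\int\frac{d\mu(y)}{y-z},\qquad \Lambda_\alpha(\mu)=\sup_{z<a_\mu}\Big[z+\frac{1-\alpha}{g_\mu(z)}\Big]. \tag{3}$$
We write $g_G$ and $\Lambda_\alpha(G)$ when $\mu$ is the empirical law $\mu_G$ of all $n$ eigenvalues of $L_G$. In that case $a_\mu=0$.

## 4 WHAT SELECTION CAN GUARANTEE

Appendices A and B contain the proofs.

### 4.1 NO SELECTION RULE PASSES THE CEILING

**Theorem 1 (Lifted Alon–Boppana bound).** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Let $n\to\infty$ with $d/n\to\alpha$, and let $\Phi$ be generic. Fix one of the following classes:*

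(a) *graphs with at most $\beta n$ edges, where $\alpha<\beta\le\frac12$;*

(b) *graphs of maximum degree at most $D$, where $D=2\beta\ge2$ is an integer;*

(c) *graphs with at most $Dn/2$ edges, where $D=2\beta\ge2$ is an integer and $\alpha\le D/(4t_0^2)$ for $t_0=\max\{3,D-1\}$.*

*With probability tending to one, all graphs $G$ in the class simultaneously satisfy*
$$\lambda(G,\Phi)\le\Gamma(\alpha,\beta)+\varepsilon.$$

In words: on a typical feature space a better design does not exist. The bound therefore covers every SPEC objective, exhaustive search, and rules that adapt to the labels.

The condition in (c) holds whenever $\alpha\le\min\{1/18,1/(4D)\}$, and some condition is needed. A star has $n-1$ edges and $\lambda\ge1$ for every $\Phi$, while $\Gamma(\alpha,1)<1$ once $\alpha>1-\sqrt3/2\approx0.134$.

### 4.2 EVERY FEATURE MAP REACHES IT

**Theorem 2 (Lifted Ramanujan designs).** *Let $\Phi\in\mathbb R^{n\times d}$ be whitened. Suppose that either $d<m\le n/2$, or $n$ is even and $m=Dn/2$ for an integer $D\ge2$. Then some graph $G$ with $m$ edges satisfies*
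$$\lambda(G,\Phi)\ge\Gamma(d/n,\,m/n).$$
*It is a matching in the first case and a union of $D$ perfect matchings in the second. Given rational features before whitening, a deterministic algorithm finds a graph of this form with $\lambda\ge\Gamma-\varepsilon$ in time polynomial in the input length, $m$ and $\log(1/\varepsilon)$.*

In words: Gaussian features are asymptotically the worst case in Table 1. Outliers, clusters and prompt-constant directions cannot lower the guarantee, provided the pairs may cross prompts and are chosen after the features are known.

### 4.3 WHAT A FRAGMENTED TOPOLOGY COSTS

**Theorem 3 (Prescribed topology).** (a) *For every graph $G$ and whitened $\Phi$, some placement $G'$ of $G$ has $\lambda(G',\Phi)\ge\Lambda_{d/n}(G)$.*

(b) *Fix $\alpha\in(0,1)$ and $\beta,\gamma,\varepsilon>0$. Let $n\to\infty$ with $d/n\to\alpha$, and let $\Phi$ be generic. With probability tending to one, every graph $G$ with at most $\beta n$ edges and at least $\gamma n$ components has $\lambda(G,\Phi)\le\Lambda_{d/n}(G)+\varepsilon$.*

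In words: the ordinary Laplacian spectrum of a sparse fragmented graph determines the conditioning that its best placement can guarantee.

If $G$ has $c$ components then $\inf_{z<0}(-z)g_G(z)=c/n$, so $\Lambda_{d/n}(G)>0$ exactly when $d<n-c$. Theorem 3 is thus a quantitative form of the rank budget $\operatorname{rank}L_\phi\le n-c$. For disjoint cliques of size $D+1$ and $\alpha<D/(D+1)$, Eq. 7 below gives
$$\Lambda_\alpha=\big(\sqrt{D(1-\alpha)}-\sqrt\alpha\big)^2\ \ge\ \Gamma(\alpha,D/2)-\alpha(D-1). \tag{4}$$

### 4.4 HOW MANY ANCHORS THE GAUGE NEEDS

Take $n_0$ prompts with $K$ responses each. Suppose $d_0$ columns of a whitened $\Phi$ are constant within prompts. Their values form a matrix $\Psi/\sqrt K$, where $\Psi\in\mathbb R^{n_0\times d_0}$ is whitened. An *anchor* is a cross-prompt comparison.

**Corollary 4 (Anchors).** *Fix $0<\alpha<\beta\le\frac12$ and $\varepsilon>0$. Let $n_0\to\infty$ with $d_0/n_0\to\alpha$, and let $\Psi$ be generic. With probability tending to one, every dataset with at most $\beta n_0$ anchors has*
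$$\lambda(G,\Phi)\le\big(\Gamma(\alpha,\beta)+\varepsilon\big)/K,$$
*whatever its other features and within-prompt comparisons. Conversely, for every whitened $\Psi$ and $d_0<m\le n_0/2$, some $m$ anchors make the prompt-constant block of $L_\phi$ at least $\Gamma(d_0/n_0,m/n_0)I/K$.*

In words: restoring identifiability and restoring conditioning are different purchases. For $\beta=(1+\delta)\alpha\le\frac12$, Eq. 2 gives $\Gamma\le(\beta-\alpha)^2/(2\alpha(1-\beta))\le\delta^2\alpha$. A relative surplus $\delta$ over the $d_0$ anchors that identifiability requires buys conditioning only of order $\delta^2$.

## 5 THE BOUNDS AT AN AUDITED OPERATING POINT

Appendix O of Anonymous (2027) uses $4000$ responses and $512$ features, so $\alpha=0.128$. Table 2 evaluates our limiting formulas at that ratio. The entries are not measurements, and they refer to whitened features.

Table 2: Guaranteed conditioning at $\alpha=0.128$. The last column is optimal over all designs for $D=1$, and under the degree cap for $D=2,3$.

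| $D$ | Uniform fractional design | General rounding of it | Well-placed cliques | $\Gamma(\alpha,D/2)$ |
|---|---|---|---|---|
| 1 | 1 | 0.244 | 0.332 | **0.332** |
| 2 | 2 | 0.825 | 0.927 | **1.021** |
| 3 | 3 | 1.503 | 1.587 | **1.787** |

At one comparison per response, two thirds of the fractional value is out of reach on generic features. The topology that secures the remaining third is a perfect matching, which is also the topology of the audited UltraFeedback sample.

## 6 DISCUSSION

**What the result says about the diagnostic** Anonymous (2027) reports two findings about public comparison graphs: they fragment, and they never cross prompts. For worst-case conditioning, the first is cheap when $d\ll n$. Components of size two are optimal at their budget, and Eq. 4 bounds the cost of larger cliques. The harm comes from placement, since components that coincide with prompts annihilate prompt-constant features. Eq. 2 also gives a benchmark: a rule that may compare any pair and falls below $\Gamma$ can provably be improved.

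**Limitations and scope** The ceilings are asymptotic with $\alpha$ fixed, and particular feature maps can exceed them. The constructions need the full pool of pairs and may repeat a pair when $D\ge2$. We optimise $L_\phi$, not the Bradley–Terry curvature, which may be smaller on cross-prompt pairs. We do not determine the optimum at non-integer average degree above one, or without a degree cap for $\alpha$ beyond Theorem 1(c).

## REFERENCES

Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. arXiv:1711.05174, 2017.

Anonymous. The comparison graph determines what RLHF can learn: Spectral identifiability, error bounds, and a pre-training diagnostic for preference data. Under review at ICLR, 2027.

M. B. Cohen. Ramanujan graphs in polynomial time. In *FOCS*, 2016.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

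W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

C. Hall, D. Puder, and W. F. Sawin. Ramanujan coverings of graphs. *Adv. Math.*, 323, 2018.

H. Kesten. Symmetric random walks on groups. *Trans. Amer. Math. Soc.*, 92, 1959.

L. C. Lau, R. Wang, and H. Zhou. Experimental design using interlacing polynomials. Preprint, 2024.

J. Ma, Q. Tang, Y. Wang, and Z. Zheng. On Spielman's Laplacian eigenratio conjecture and related problems. arXiv:2604.17907, 2026.

A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. arXiv:1505.08010, 2015.

E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

A. Nikolov, M. Singh, and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. In *SODA*, 2019.

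A. Nilli. On the second eigenvalue of a graph. *Discrete Math.*, 91, 1991.

S. Popa and S. Vaes. On the optimal paving over MASAs in von Neumann algebras. Preprint, 2015.

N. B. Shah, S. Balakrishnan, J. Bradley, A. Parekh, K. Ramchandran, and M. J. Wainwright. Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence. *JMLR*, 17, 2016.

N. Srivastava and L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. In *SODA*, 2018.

K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 8, 1980.

Y. Zhang. Interpolation and separability thresholds of Bradley–Terry regression on comparison graphs. arXiv:2612.03258, 2026.

## A PROOFS

### A.1 ONE GRAPH ON GENERIC FEATURES

We use two published facts. For compactly supported $\mu$, the $R$-transform is the function analytic near $0$ with $g_\mu(1/w+R_\mu(w))=-w$ for small $w\neq 0$.

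**(F1) Free compression** (Collins & Śniady, 2006; Nica & Speicher, 2006, Lecture 14). Let $B_N$ be uniformly bounded symmetric $N\times N$ matrices whose spectral laws converge to $\mu$. Compress $B_N$ to a uniformly random subspace of dimension $(\alpha+o(1))N$, where $0<\alpha<1$. The expected spectral law of the compression converges to the compactly supported $\nu$ with $R_\nu(w)=R_\mu(\alpha w)$.

**(F2) Concentration** (Meckes, 2019, Chapter 5). If $F$ is $\ell$-Lipschitz on $SO(N)$ in Frobenius norm and $N\ge3$, then under Haar measure $\Pr(F\le\mathbb EF-t)\le e^{-cNt^2/\ell^2}$ for an absolute $c>0$.

**Lemma 5 (Deviations at speed $n^2$).** *Let $G_n$ be deterministic graphs with $\mu_{G_n}\to\mu$ weakly, where $\mu$ has finite mean. Let $\Phi$ be generic with $d/n\to\alpha\in(0,1)$. For each $x>\Lambda_\alpha(\mu)$ there is $c>0$ such that $\Pr(\lambda(G_n,\Phi)\ge x)\le e^{-cn^2}$ for all large $n$.*

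*Proof. Step 1: in the setting of (F1), $a_\nu\le\Lambda_\alpha(\mu)$.* For $y<a_\nu$ define
$$\omega(y)=y-\frac{1-\alpha}{\alpha g_\nu(y)}.$$
Since $g_\nu$ is positive and increasing there, $\omega$ is real analytic with $\omega'\ge1$. For very negative $y$ put $w=-g_\nu(y)$. Then $y=1/w+R_\mu(\alpha w)$, so $\omega(y)=1/(\alpha w)+R_\mu(\alpha w)$ and
$$g_\mu(\omega(y))=\alpha g_\nu(y). \tag{5}$$
By analytic continuation, Eq. 5 persists as long as $\omega(y)<a_\mu$.

Suppose $\omega(y_0)=a_\mu$ for some $y_0<a_\nu$. Then $\alpha g_\nu\circ\omega^{-1}$ is holomorphic on a disc around $a_\mu$ and real on its real diameter. It agrees with $g_\mu$ to the left of $a_\mu$, hence on the disc with $[a_\mu,\infty)$ removed. By Stieltjes inversion $\mu$ has no mass near $a_\mu$, a contradiction.

Thus every $y<a_\nu$ has $\omega(y)<a_\mu$, and Eq. 5 gives $y=\omega(y)+(1-\alpha)/g_\mu(\omega(y))\le\Lambda_\alpha(\mu)$.

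*Step 2: truncation.* The map $\alpha\mapsto\Lambda_\alpha(\mu)$ is a supremum of affine functions. By Jensen's inequality it is at most the mean of $\mu$, so it is continuous on $(0,1)$. Choose a large non-atom $b$ of $\mu$, and put $\eta=\mu((b,\infty))$ and $\alpha'=(\alpha-\eta)/(1-\eta)$. We may assume $\alpha'>0$ and $\Lambda_{\alpha'}(\mu)<x$.

Let $\mu'$ be $\mu$ conditioned on $[0,b]$. It has the same left endpoint as $\mu$, and $g_{\mu'}\ge g_\mu$ below that endpoint. Hence $\Lambda_{\alpha'}(\mu')<x$.

Let $E_n\subseteq\mathbf 1^\perp$ be spanned by the eigenvectors of $L_{G_n}$ with eigenvalue at most $b$. Almost surely $U_n=\operatorname{col}\Phi\cap E_n$ has dimension $d'=d-(n-1-\dim E_n)$. By rotation invariance it is uniform in $E_n$, and $d'/\dim E_n\to\alpha'$. Let $C_n$ be the compression of $L_{G_n}$ to $U_n$. Then $\lambda(G_n,\Phi)\le\lambda_{\min}(C_n)$.

*Step 3: concentration.* Put $F=\frac1{d'}\sum_i(x-\lambda_i(C_n))_+$. By (F1) and Step 1, applied to $(\mu',\alpha')$, $\mathbb EF$ tends to a positive limit. Realise $U_n$ as a Haar rotation of a fixed subspace of $E_n$. By the Hoffman–Wielandt inequality, $F$ is $2b/\sqrt{d'}$-Lipschitz in that rotation. The event $\lambda(G_n,\Phi)\ge x$ forces $F=0$, which has probability at most $e^{-cn^2}$ by (F2). □

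### A.2 THE EXTREMAL RESOLVENTS

Two calculations are used repeatedly. First, put $z(t)=D-t-(D-1)/t$. For $t>0$,
$$z(t)+(1-\alpha)\Big(t-\frac1t\Big)=D-\alpha t-\frac{D-\alpha}{t}\le D-2\sqrt{\alpha(D-\alpha)}, \tag{6}$$
with equality at $t=\sqrt{(D-\alpha)/\alpha}$. Second, for $0<\alpha<\beta<1$ and $h>0$,
$$\Lambda_\alpha\big((1-\beta)\delta_0+\beta\delta_h\big)=h\big(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\big)^2. \tag{7}$$
To see this, scale to $h=1$ and put $u=1-\beta-z$. The bracket in Eq. 3 becomes $\alpha+\beta-2\alpha\beta-\alpha u-(1-\alpha)\beta(1-\beta)/u$. Its maximiser $u=\sqrt{(1-\alpha)\beta(1-\beta)/\alpha}$ is admissible, since $\beta>\alpha$ gives $u>1-\beta$.

**Lemma 6 (Resolvent bound without a degree cap).** *Let $G$ have at most $Dn/2$ edges, where $D\ge2$, and let $t>\max\{3,D-1\}$. Then $z(t)<0$ and $g_G(z(t))\ge t/(t^2-1)$.*

*Proof.* Put $s=-z(t)=(t-1)(t-D+1)/t>0$, $H=(L_G+sI)^{-1}$ and $a_v=H_{vv}\in(0,1/s]$. The diagonal of $(L_G+sI)H=I$ reads
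$$1-sa_v=\sum_{u:\,uv\in E}(a_v-H_{uv}), \tag{8}$$
with edges counted by multiplicity.

Fix an edge $uv$. The inverse of the $\{u,v\}$ block of $H$ is the Schur complement of $L_G+sI$ onto $\{u,v\}$. Its off-diagonal entry is at most $(L_G)_{uv}\le-1$. Indeed, off-diagonal entries of $L_G$ are nonpositive, and principal submatrices of $L_G+sI$ have entrywise nonnegative inverses. Thus $H_{uv}\ge a_ua_v-H_{uv}^2>0$. It follows that $H_{uv}\ge w(a_ua_v)$, where $w(p)\ge0$ solves $w+w^2=p$.

Now set
$$y_*=\frac1t,\qquad a_*=\frac{y_*}{1-y_*^2}=\frac{t}{t^2-1},\qquad A=\frac{y_*(2-y_*+y_*^2)}{(1-y_*)(1-y_*^2)},\qquad \chi(a)=(A-a)_+.$$
We have $A>a_*$. Also $A\le1$, since this is equivalent to $y_*\le\frac13$. Multiplying Eq. 8 by $\chi(a_v)$ and summing gives
$$\sum_v\chi(a_v)(1-sa_v)\le\sum_{uv\in E}J(a_u,a_v), \tag{9}$$
where
$$J(a,b)=\chi(a)\big(a-w(ab)\big)+\chi(b)\big(b-w(ab)\big).$$

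We claim that $J\le J(a_*,a_*)$. Lowering an argument that exceeds $A$ to $A$ cannot decrease $J$, so assume $a,b\le A$. With $\sigma=a+b$ and $ab=w+w^2$,
$$J=A\sigma-\sigma^2+(2-2A+\sigma)w+2w^2.$$
As $A\le1$, this increases with $w$ at fixed $\sigma$, so we may take $a=b$. Write $a=y/(1-y^2)$ with $0<y<1$. Then $w=y^2/(1-y^2)$ and
$$J(a,a)=2\Big(A-\frac y{1-y^2}\Big)\frac y{1+y}.$$
Both factors are concave, so the product is log-concave where it is positive. The choice of $A$ makes its derivative vanish at $y_*$. This proves the claim, with $J(a_*,a_*)=2\chi(a_*)/(t+1)>0$.

Let $f(a)=\chi(a)(1-sa)$. On $[0,1/s]$ it is a product of nonnegative, nonincreasing convex functions, hence convex. Since $1-sa_*=D/(t+1)$, Jensen's inequality and Eq. 9 give
$$f\big(g_G(-s)\big)\le\frac1n\sum_vf(a_v)\le\frac{D\,\chi(a_*)}{t+1}=f(a_*).$$
As $f$ is strictly decreasing on $[0,a_*]$, we conclude that $g_G(-s)\ge a_*$. □

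*Proof of Theorems 1 and 3(b).* Each class contains at most $n^{2\beta n}$ graphs. Suppose the failure probability stays bounded away from zero along a subsequence. By the union bound, there are graphs $G_n$ in the class that violate the stated bound with probability at least $e^{-O(n\log n)}$.

The laws $\mu_{G_n}$ have mean at most $2\beta$, so a further subsequence converges weakly to some $\mu$ of finite mean. Moreover $g_{G_n}(z)\to g_\mu(z)$ for each $z<0$. Lemma 5 gives a contradiction once we show $\Lambda_\alpha(\mu)\le\Gamma(\alpha,\beta)$ for Theorem 1, and $\Lambda_\alpha(\mu)\le\liminf\Lambda_{d/n}(G_n)$ for Theorem 3(b).

*Theorem 3(b).* Here $\mu(\{0\})\ge\gamma$, so $a_\mu=0$. The inequality follows from pointwise convergence of the bracket in Eq. 3 on $z<0$.

*Theorem 1(a).* A graph with $m\le\beta n$ edges has at least $n-m$ zero eigenvalues, and its $m$ largest eigenvalues sum to $2m$. Hence $a_\mu=0$, and by convexity
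$$g_\mu(z)\ge\frac{1-\beta}{-z}+\frac\beta{2-z}\qquad(z<0).$$
Now apply Eq. 7 with $h=2$.

*Theorem 1(b).* Give each vertex $D$ half-edges by adding self-reverse loops, so that the adjacency matrix is $DI-L_{G_n}$. Any walk that reduces to the empty walk by cancelling backtracks is closed. The number of such walks of length $k$ from a vertex is $\tau_k$, the number of closed walks at the root of the $D$-regular tree. All spectra lie in $[0,2D]$, so
$$\int(D-y)^k\,d\mu(y)\ge\tau_k\ge0\qquad(k\ge0).$$
By Kesten (1959), $\tau_{2k}^{1/2k}\to2\sqrt{D-1}$, and $\sum_k\tau_kx^{-k-1}=(t-1/t)^{-1}$ for $x=t+(D-1)/t$ with $t>\sqrt{D-1}$.

Because the odd moments are nonnegative, the maximum of $|D-y|$ on $\operatorname{supp}\mu$ is $D-a_\mu$. By the even moments it is at least $2\sqrt{D-1}$. So every $z<a_\mu$ equals $z(t)$ for some $t>\sqrt{D-1}$, and the moment series of $g_\mu$ in powers of $(D-z)^{-1}$ converges there. Termwise comparison gives $g_\mu(z(t))\ge(t-1/t)^{-1}$, and Eq. 6 applies.

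*Theorem 1(c).* Every $z<z(t_0)$ equals $z(t)$ for some $t>t_0$. For these, Lemma 6 and Eq. 6 bound the bracket in Eq. 3 by $\Gamma$.

It remains to treat $z(t_0)\le z<a_\mu$. The function $z+1/g_\mu(z)$ is nonincreasing, since $g_\mu'\ge g_\mu^2$ by Cauchy–Schwarz. For any $t>t_0$, Lemma 6 therefore gives
$$z+\frac{1-\alpha}{g_\mu(z)}\le z(t)+\frac1{g_\mu(z(t))}\le D-\frac Dt.$$
Let $t\downarrow t_0$. The hypothesis on $\alpha$ gives $D/t_0\ge2\sqrt{\alpha D}$, so $D-D/t_0\le\Gamma$. □

### A.3 PLACEMENTS FOR ARBITRARY FEATURES

A *random swap* equals a fixed transposition with some probability and the identity otherwise. A random permutation is *realisable* if it is distributed as a product of independent random swaps. Put $N=n-1$. The following facts are from Marcus et al. (2015).

**(F3)** (Theorem 3.3, Lemma 3.5.) For symmetric $A_j$ and independent realisable permutation matrices $P_j$, the polynomial $\mathbb E\det(xI-\sum_jP_jA_jP_j^\top)$ is real-rooted. Uniform permutations of a subset are realisable.

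**(F4)** (Theorem 4.1, Lemma 2.5.) Let $A,B$ be symmetric with $A\mathbf 1=B\mathbf 1=0$ and characteristic polynomials $xp(x)$ and $xq(x)$. For uniform $P$, $\mathbb E\det(xI-A-PBP^\top)=x\,(p\boxplus q)(x)$. The operation $\boxplus$ on polynomials of degree $N$ is bilinear and preserves real-rootedness.

**(F5)** (Theorem 2.7, applied to negated roots.) For $p$ with real roots $\mu_1\le\dots\le\mu_N$ and $u>0$, let $\kappa_p(u)$ be the $z<\mu_1$ with $\sum_i(\mu_i-z)^{-1}=u$. Then $\kappa_{p\boxplus q}(u)\ge\kappa_p(u)+\kappa_q(u)+N/u$.

**(F6)** (Lemma 2.2.) If all convex combinations of two monic polynomials of equal degree are real-rooted, they have a common interlacing. In particular, the smallest root of each is at most the second smallest root of the other.

**Lemma 7 (Placement).** *Let $\Phi$ be whitened, $\alpha=d/n$ and $w>0$. For graphs $G_1,\dots,G_k$, let $z_j<0$ solve $g_{G_j}(z_j)=w$. Then some union $G$ of placements of $G_1,\dots,G_k$ has*
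$$\lambda(G,\Phi)\ge\sum_jz_j+\frac{k-\alpha}{w}. \tag{10}$$

*Proof.* Let $L=\sum_jP_jL_{G_j}P_j^\top$ and $q(x)=\mathbb E\det(xI-\Phi^\top L\Phi)$.

*Step 1: $q$ is real-rooted for independent realisable $P_j$.* For $T>0$ put $A_T=T(I-\mathbf 1\mathbf 1^\top/n-\Phi\Phi^\top)$. In a basis adapted to $\mathbf 1$, $\operatorname{col}\Phi$ and their orthogonal complement, one sees that
$$\frac{\mathbb E\det(xI-A_T-L)}{x\,(-T)^{N-d}}\longrightarrow q(x)\qquad(T\to\infty) \tag{11}$$
coefficientwise. The left side is real-rooted by (F3). By Hurwitz's theorem, each root of $q$ is a limit of its roots.

*Step 2: for uniform $P_j$, every root of $q$ is at least the right side of Eq. 10.* Let $xp_0$ and $xp_j$ be the characteristic polynomials of $A_T$ and $L_{G_j}$, and put $u=nw$. By (F4) and (F5), the roots of the left side of Eq. 11 exceed
$$\kappa_{p_0}(u)+\sum_{j=1}^k\big(\kappa_{p_j}(u)+N/u\big).$$
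The polynomial $p_0$ has $d$ roots at $0$ and the rest at $T$, so $\kappa_{p_0}(u)\to-d/u=-\alpha/w$.

For $j\ge1$, let $0=\mu_0\le\dots\le\mu_N$ be the eigenvalues of $L_{G_j}$, and put $x_i=(\mu_i-z_j)^{-1}$. Then $\sum_{i\ge0}x_i=u$ and $x_i\le x_0<u$. At $z=z_j+1/u<0$,
$$\sum_{i\ge1}\frac1{\mu_i-z}=\sum_{i\ge1}\frac{x_i}{1-x_i/u}\le\frac{u-x_0}{1-x_0/u}=u.$$
Hence $\kappa_{p_j}(u)\ge z_j+1/u$, and so $\kappa_{p_j}(u)+N/u\ge z_j+1/w$. Summing over $j$ and letting $T\to\infty$ proves the step.

*Step 3: selection.* Reveal the values of the uniform permutations one at a time, and attach to each state the conditional expectation of $\det(xI-\Phi^\top L\Phi)$. A state's polynomial is the average of its children's.

Each conditional law is a fixed permutation composed with a uniform permutation of the unused responses, so it is realisable. The laws at two children differ by a transposition, so any mixture of the two is realisable with one more swap. By Step 1 and (F6), any two children have a common interlacing.

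Let $\xi$ be the largest of the children's smallest roots. Then $\xi$ lies between the first and second roots of every child, the second root being $+\infty$ if $d=1$. So $(-1)^d$ times each child is nonpositive at $\xi$, and the same holds for the parent. The parent therefore has a root at most $\xi$.

Moving to the best child thus never lowers the smallest root. At a final state, that root is $\lambda(G,\Phi)$. □

*Proof of Theorem 3(a) and of existence in Theorem 2.* Take $k=1$ in Lemma 7 and optimise over $w$. There are finitely many placements, so one of them achieves at least the supremum. This is Theorem 3(a). For a matching with $d<m\le n/2$ edges, Eq. 7 evaluates the bound as $\Gamma(d/n,m/n)$.

A perfect matching has $g(1-t)=(t-1/t)^{-1}$ for $t>1$. With $k=D$ perfect matchings, Eq. 10 becomes
$$D(1-t)+(D-\alpha)(t-1/t)=D-\alpha t-\frac{D-\alpha}t.$$
Choose $t=\sqrt{(D-\alpha)/\alpha}$, which exceeds $1$ since $D\ge2$ and $\alpha<1$. □

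*Proof of Corollary 4.* Let $H$ be the graph that the anchors induce on prompts. Within-prompt comparisons contribute nothing to the prompt-constant block of $L_\phi$, so that block equals $\Psi^\top L_H\Psi/K$. Its smallest eigenvalue is at least $\lambda(G,\Phi)$. Apply Theorems 1(a) and 2 to $(H,\Psi)$. □

## B THE SELECTION RULE

We complete Theorem 2 by making Step 3 of Lemma 7 computable for matchings. Process the matchings in turn, revealing the two endpoints of each edge consecutively and isolated vertices last. The polynomial of a state with a half-revealed edge is an average over at most $n$ states without one, so it suffices to treat the latter.

**The conditional polynomial** Let $C$ be the contribution of the revealed edges to $L_\phi$. Let $W$ be the $r$ responses unused by the current matching, and let $h$ be its number of unrevealed edges. If $h=0$ there is nothing to average. Otherwise, write $M$ for the Laplacian of a uniform $h$-edge matching on $W$, and $\Pi_W$ for the projector onto vectors supported on $W$ with zero sum. Then
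$$\mathbb E\det(xI-C-\Phi^\top M\Phi)=\sum_{j=0}^h\frac{2^j\binom hj}{\binom{r-1}j}\,[u^j]\det\big(xI-C-u\,\Phi^\top\Pi_W\Phi\big), \tag{12}$$
where $[u^j]$ extracts a coefficient.

To prove this, note that by Cauchy–Binet the degree-$j$ part of the determinant in $M$ is linear in the exterior power $\wedge^jM$. The operator $\mathbb E\wedge^jM$ is supported on $\wedge^j(\operatorname{range}\Pi_W)$ and commutes with permutations of $W$. Exterior powers of the standard representation of the symmetric group are irreducible (Fulton & Harris, 1991, Proposition 3.12). By Schur's lemma, $\mathbb E\wedge^jM$ is therefore a multiple of $\wedge^j\Pi_W$. The two traces are $2^j\binom hj$ and $\binom{r-1}j$, which gives Eq. 12.

For each perfect matching not yet started, $W=V$ and $\Phi^\top\Pi_V\Phi=I$. By Eq. 12, averaging over it applies the differential operator
$$\sum_{j=0}^{n/2}\frac{\binom{n/2}j}{\binom{n-1}j}\,\frac{(-2\partial_x)^j}{j!}.$$

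**Complexity** Let $F$ be the centred rational feature matrix. For any $B$,
$$\det(xI-\Phi^\top B\Phi)=\frac{\det(xF^\top F-F^\top BF)}{\det(F^\top F)}.$$
Every conditional polynomial thus has rational coefficients of polynomial bit length and can be computed exactly by interpolation. There are $2m$ endpoint choices, each among at most $n$ children. At each choice, approximate the children's smallest roots to within $\varepsilon/(4m)$ by standard root isolation and take the largest. Each choice loses at most $\varepsilon/(2m)$, so the output satisfies $\lambda(G,\Phi)\ge\Gamma(d/n,m/n)-\varepsilon$. □
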